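# Which Closure Properties Yield the Optimal Proper PAC Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intersection-closed classes can be PAC-learned properly without the usual factor of $\log(1/\varepsilon)$. We ask which other closure properties have this effect, and answer the question for every set of operations on a finite label set. The factor disappears if and only if some composition of the operations, which can be taken ternary, corrects every isolated error that the operations cannot amplify. For idempotent operations with this property we give a proper learner that is optimal up to an absolute constant, independent of the operations and of the number of labels. The property is strictly weaker than having a weak near-unanimity term, the tractability criterion of constraint satisfaction.

We also determine the closure properties under which every consistent learner is optimal. In the idempotent case they are exactly those that bound the realizable disagreement coefficient.

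*Keywords:* PAC-learning, proper learning, sample complexity, closure properties, disagreement coefficient

## 1. Introduction

Answering a question of Auer and Ortner [2], Darnstädt [1] showed that the closure algorithm learns an intersection-closed class of VC-dimension $d$ from

$$O\left(\frac{d+\log(1/\delta)}{\varepsilon}\right) \tag{1}$$

examples. Hanneke improved the constants [3] and attained (1) for all binary classes [4], with a learner whose output may lie outside the class. For *proper* learners, whose output must lie in the class, Bousquet, Hanneke, Moran and Zhivotovskiy [5] showed that the classical bound

$$O\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right) \tag{2}$$

is sometimes tight. They also removed the logarithm for classes with a bounded dual Helly number or a small stable compression scheme.

With $q>2$ labels the picture is less favorable. Pabbaraju [6] proved (1) with the DS-dimension in place of $d$, but his learner is improper. Proper learners can need a factor of order $\log q$ more examples [8], and no function of the Natarajan dimension alone bounds the sample complexity [7].

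An intersection-closed class is a class closed under pointwise application of the operation $\wedge$. What is special about $\wedge$? One could equally consider classes closed under a group operation, a median, or taking the winner in rock-paper-scissors. Such closure properties have been studied for efficient learning, with complexity measured by the size of the domain [9]. To our knowledge, nobody has asked which of them remove the logarithm.

This letter gives a complete answer (Theorem 14). For every set of operations on a finite label set, the worst-case proper sample complexity has order (1) or (2), with $d$ the Natarajan dimension, and one algebraic condition decides which. If the operations are idempotent and satisfy the condition, a proper learner reaches error

$$\frac{16d+8+32\ln(2/\delta)}{m}$$

from $m$ examples, however many labels there are. This includes all weak near-unanimity operations, which govern the tractable side of the constraint satisfaction dichotomy [10, 11]. It also includes operations on the intractable side.

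Our starting point is the proof in [1]. It separates positive points, where the disagreement coefficient of [12] is small, from negative points, where intersecting hypotheses removes errors. We find the corresponding separation for arbitrary operations, using ideas from the theory of absorption [11, 13, 14]. For two labels the classification can be assembled from Post's theorem [18] and known bounds. The difficulty begins at three labels, where no such list of cases exists.

## 2. Preliminaries

### 2.1. Notation and basic definitions

Let $Y$ be a finite set of $q\ge2$ labels. We take the domain $X$ to be countable, say $X\subseteq\mathbb N$, so that no questions of measurability arise. A *class* is a nonempty set $\mathcal C\subseteq Y^X$. For a target $t\in\mathcal C$ and a distribution $D$ over $X$, let $err_{t,D}(c):=D(\{x\mid c(x)\neq t(x)\})$.

We write $S_t$ for the points of $S$ labeled by $t$, and $V(S_t)$ for the *version space* of all concepts consistent with $S_t$. For $V\subseteq \mathcal C$, let $V(x):=\{c(x)\mid c\in V\}$ and $DIS(V):=\{x\mid |V(x)|>1\}$.

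Points $x_1,\dots,x_n$ are *shattered* if the restriction of $\mathcal C$ to them contains a product of $n$ two-element sets. The (Natarajan) *dimension* of $\mathcal C$ is the largest such $n$. For $q=2$ it is the VC-dimension. We use two standard facts about a class of dimension $d$ [15, 16]:

- **(A)** If $d\geq 2$ and $\varepsilon,\delta$ are below an absolute constant, every learner needs $\Omega((d+\log(1/\delta))/\varepsilon)$ examples.
- **(B)** For each $t$, the error sets $\{x\mid c(x)\ne t(x)\}$, $c\in\mathcal C$, have VC-dimension $O(d\log q)$. Hence, for fixed $q$, the bound (2) holds simultaneously for all consistent hypotheses.

A *star* (cf. [17]) consists of points $x_1,\dots,x_n$ and concepts $t,c_1,\dots,c_n$ such that $c_i(x_j)\neq t(x_j)$ exactly when $i=j$. The *type* of $x_i$ is the pair $(t(x_i),c_i(x_i))$.

### 2.2. Classes closed under operations

Let $F$ be a set of operations $Y^n\to Y$, of arbitrary arities $n\ge1$. A class is *$F$-closed* if it is closed under their pointwise application. It is then closed under all *terms* of $F$, the operations obtained by composing members of $F$ and projections. A *clone* is a set of operations containing all its terms.

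An operation $f$ is *idempotent* if $f(a,\dots,a)=a$ for all $a$, and $F$ is idempotent if all its members are. An idempotent operation that preserves a class also preserves its version spaces.

Write
$$f_i(a,b):=f(a,\dots,a,b,a,\dots,a),\qquad\text{with $b$ in position $i$.}$$
Let $f*p$ be obtained by substituting copies of $p$, on disjoint variables, into $f$. For idempotent $p$ we have $(f*p)_{(i,j)}(a,b)=f_i(a,p_j(a,b))$.

The following observation links terms to the dimension.

- **(C)** Consider a star with types $(a_i,b_i)$ in an $F$-closed class. If a term $f(z_0,\dots,z_n)$ satisfies $f_i(a_i,b_i)\neq f(a_i,\dots,a_i)$ for $i=1,\dots,n$, then the points of the star are shattered.

Indeed, substitute $t$ for $z_0$ and either $t$ or $c_i$ for each $z_i$. The value at $x_i$ is determined by the $i$-th choice and changes with it.

Let $M_{\rm prop}(F,d,\varepsilon,\delta)$ be the least $m$ such that every $F$-closed class of dimension at most $d$ has a proper, possibly randomized, learner that achieves error at most $\varepsilon$ with probability at least $1-\delta$ from $m$ examples, for all $t$ and $D$. Define $M_{\rm cons}$ likewise, requiring that all members of the version space have error at most $\varepsilon$.

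## 3. Rigid pairs

### 3.1. The criterion and the disagreement coefficient

Think of a pair $(a,b)$ as the error of predicting $b$ when the true label is $a$.

**Definition 1.** The *sensitivity* of $f$ at $(a,b)$ is the number of positions $i$ with $f_i(a,b)\ne f(a,\dots,a)$. The pair $(a,b)$ is *rigid* if the terms of $F$ have bounded sensitivity at it, and *sensitive* otherwise. Let $Z(F)$ be the set of rigid pairs. It contains all diagonal pairs $(a,a)$.

An idempotent operation $f$ *corrects* $(a,b)$ if $f_i(a,b)=a$ for all $i$. We call $F$ *self-correcting* if some idempotent term corrects all pairs in $Z(F)$.

Sensitivity is borrowed from the complexity of Boolean functions, and correction is a form of absorption by a singleton [13]. Given an idempotent clone $\mathcal I$, call $P\subseteq Y^2$ *hereditary* if $(a,b)\in P$ implies $(a,v(a,b))\in P$ for every binary $v\in\mathcal I$. Note that $f_i\in\mathcal I$ whenever $f\in\mathcal I$.

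**Lemma 2.** *$Z(F)$ is hereditary for the clone of idempotent terms of $F$.*

*Proof.* If $f$ has sensitivity $k$ at $(a,v(a,b))$, then $f(v(z_0,z_1),\dots,v(z_0,z_n))$ has sensitivity at least $k$ at $(a,b)$. □

**Example 3.**

(a) For $F=\{\wedge\}$, the pair $(1,0)$ is sensitive, while $(0,1)$ is rigid and corrected by $\wedge$. This is the separation used in [1].

(b) Let $p$ satisfy the Mal'tsev identities $p(a,a,b)=p(b,a,a)=b$, as $xy^{-1}z$ does in a group. The terms $u^1=z_1$ and $u^{n+1}=p(u^n,z_0,z_{n+1})$ satisfy $u^n_i(a,b)=b$ for $1\le i\le n$. So only diagonal pairs are rigid, and the identity corrects them.

(c) A *weak near-unanimity operation* is an idempotent $w$ of arity $k\ge2$ with $w_1=\dots=w_k$. Examples are semilattice operations, medians and rock-paper-scissors. The $j$-fold product $w*\dots*w$ has sensitivity $0$ or $k^j$ at each pair, so for large $j$ it corrects all rigid pairs. Hence every $F$ with such a term is self-correcting.

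(d) The converse of (c) fails. On $Y=\{0,1\}^2$ consider the idempotent operation
$$f\big((x,u),(y,v),(z,w)\big):=\begin{cases}(x,u\oplus v\oplus w)&\text{if }x=y=z,\\ (x,u\oplus1)&\text{otherwise.}\end{cases}$$
Distinct labels with the same first bit form a sensitive pair, as in (b). If $a$ and $b$ differ in the first bit, then $f_2(a,b)$ is $a$ with its second bit flipped, so $(a,b)$ is sensitive by Lemma 2. Thus $\{f\}$ is self-correcting. Every term acts as a projection on first bits, so none is a weak near-unanimity operation.

(e) If all members of $F$ act as projections on some two labels, these labels form a rigid pair that no term corrects. For $q=2$, the set $F$ is self-correcting exactly when some member depends on at least two arguments. In that case Post's classification [18] provides one of $\wedge$, $\vee$, majority and $x\oplus y\oplus z$ as a term, and (c) applies. Otherwise all pairs are rigid and all idempotent terms are projections.

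**Definition 4** (Darnstädt, Simon and Szörényi [12], there for $q=2$)**.** The *realizable disagreement coefficient* is
$$\theta_R(\mathcal C):=\sup_{t,S,D}\ \frac{D(DIS(V(S_t)))}{\sup_{c\in V(S_t)}err_{t,D}(c)},\qquad\text{where }0/0:=1.$$

**Proposition 5.** *For idempotent $F$, the coefficient $\theta_R$ is uniformly bounded on $F$-closed classes if and only if all rigid pairs are diagonal.*

*Proof.* Suppose that $a\neq b$ and all sensitivities at $(a,b)$ are at most $K$. On $n$ points, generate a class from the constant $t=a$ and the $n$ functions that equal $b$ at one point and $a$ elsewhere. Each concept differs from $t$ in at most $K$ points. Taking $S=\emptyset$ and $D$ uniform gives $\theta_R\geq n/K$.

Conversely, choose for each off-diagonal pair a term with sensitivity at least $4q^2$ there. Pad these terms to a common arity $k$. Let $V$ be a version space for the target $t$, and let $V'$ be its restriction to a finite set $X'\subseteq DIS(V)$.

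Map a distribution $\mu$ on $V'$ to the following distribution. With probability $1/2$, draw uniformly from $V'$. Otherwise, apply the term of a uniformly random off-diagonal pair to $k$ independent draws from $\mu$. By Brouwer's theorem this map has a fixed point $\mu$.

For $x\in X'$, the number $\gamma:=\mu(\{c\mid c(x)\ne t(x)\})$ is positive. Counting only outcomes in which exactly one of the $k$ draws errs at $x$, we get $\gamma\ge\frac12\cdot4\gamma(1-\gamma)^{k-1}$. Hence $\gamma\ge 1/(2k)$, and some concept has error at least $D(X')/(2k)$. Letting $X'$ exhaust $DIS(V)$ gives $\theta_R\le2k$. □

### 3.2. Three arguments suffice

Let $\mathcal I$ be an idempotent clone and $P$ a nonempty hereditary set. A list $(a_1,b_1),\dots,(a_n,b_n)$ from $P$ is *hollow* if no $n$-ary $f\in\mathcal I$ satisfies $f_i(a_i,b_i)=a_i$ for all $i$. The next lemma adapts [13, Proposition 16].

**Lemma 6.** *(i) Some $n$-ary member of $\mathcal I$ corrects $P$ if and only if there is no hollow list of length $n$.*

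*(ii) If each pair of $P$ is corrected by some member of $\mathcal I$, then one member corrects all of $P$.*

*Proof.* (i) Necessity is clear. For sufficiency, let $Q$ be a set of requirements $f_i(a,b)=a$ with $i\le n$ and $(a,b)\in P$. We show by induction on $|Q|$ that some $f\in\mathcal I$ meets them all. If each position has at most one requirement, this follows from the hypothesis.

Otherwise, say that position 1 has several, one of which concerns $(a,b)$. By induction some $f$ meets all requirements except this one. Put $b':=f_1(a,b)$, so that $(a,b')\in P$. By induction again, some $f'$ meets the requirements at positions $2,\dots,n$ and satisfies $f'_1(a,b')=a$. Then $f'(f(z_1,\dots,z_n),z_2,\dots,z_n)$ meets all of $Q$.

(ii) Pad the given operations with unused variables to a common arity $k$. Any list of length $k|P|$ contains some pair $k$ times. The operation correcting this pair, applied to those $k$ positions, shows that the list is not hollow. □

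The next argument is related to Zhuk's doubling argument for ternary absorption [11]. For a binary $\sigma$, let $\sigma^{(n)}$ denote the left-nested $\sigma$-product of $n$ variables.

**Lemma 7.** *Suppose that $P$ is corrected by a member of $\mathcal I$, but by no ternary member. Then there are a label $a$, a nonempty $\mathcal I$-closed set $E\subseteq Y\setminus\{a\}$ with $\{a\}\times E\subseteq P$, and a binary $\sigma\in\mathcal I$ such that*
$$\sigma(a,e),\ \sigma(e,a)\in E\qquad\text{for all }e\in E.$$
*In particular, if $F$ is self-correcting, then an idempotent ternary term corrects $Z(F)$.*

*Proof.* By Lemma 6 there is a longest hollow list $(a_i,b_i)_{i\le n}$, and $n\geq3$. Let $v^i$ be the tuple $(a_1,\dots,a_n)$ with its $i$-th entry replaced by $b_i$. These tuples generate the $\mathcal I$-closed relation
$$R:=\{(f_1(a_1,b_1),\dots,f_n(a_n,b_n))\mid f\in\mathcal I\text{ is $n$-ary}\}.$$
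Put $a:=a_n$ and $E:=\{e\mid (a_1,\dots,a_{n-1},e)\in R\}$. Then $b_n\in E$ and $a\notin E$. Idempotence shows that $E$ is closed, and heredity gives $\{a\}\times E\subseteq P$.

Since $2n-2>n$, some $u\in\mathcal I$ of arity $2n-2$ corrects $P$. Let $\sigma(x,y):=u(x,\dots,x,y,\dots,y)$, with $n-1$ copies of each variable. For $e\in E$, apply $u$ to $v^1,\dots,v^{n-1}$ followed by $n-1$ copies of $(a_1,\dots,a_{n-1},e)$. The result is $(a_1,\dots,a_{n-1},\sigma(a,e))$, so $\sigma(a,e)\in E$. Exchanging the two groups of arguments gives $\sigma(e,a)\in E$.

For the last claim, note that $\sigma^{(k)}$ has sensitivity $k$ at $(a,e)$ for all $k$. This is impossible when $P=Z(F)$. □

To obtain constants independent of $q$, we need a single term that amplifies all uncorrected errors at once. We first pass to a suitable subclone. This strategy comes from the theory of minimal Taylor algebras [14], where a similar statement about ternary absorption is known. We must do without the Taylor identities used there.

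Call a pair *correctable in $\mathcal J$* if some member of the idempotent clone $\mathcal J$ corrects it, and put
$$P(\mathcal J):=\{(a,b)\mid (a,v(a,b))\text{ is correctable in $\mathcal J$ for every binary }v\in\mathcal J\}.$$
This set is hereditary, so by Lemma 6 a single member of $\mathcal J$ corrects it.

**Lemma 8.** *Every self-correcting idempotent clone has a self-correcting subclone $\mathcal J$ in which a ternary member corrects $P(\mathcal J)$.*

*Proof.* Choose a self-correcting subclone $\mathcal J$ with the fewest correctable pairs. Suppose that no ternary member corrects $P(\mathcal J)$, and let $a_0,E,\sigma$ be given by Lemma 7.

Let $\mathcal K$ consist of those $f\in\mathcal J$ that have a nonempty set $I$ of positions with the following property. On arguments from $E\cup\{a_0\}$, the value of $f$ lies in $E$ if some argument indexed by $I$ does, and equals $a_0$ otherwise. Then $\mathcal K$ is a clone. The pairs $(a_0,e)$ with $e\in E$ are correctable in $\mathcal J$ but not in $\mathcal K$. We reach a contradiction by showing that $\mathcal K$ is self-correcting.

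Call $f\in\mathcal K$ *full* if $I$ can be taken to contain all positions. Each $\sigma^{(\ell)}$ is full. Sensitivities in $\mathcal K$ are bounded on the finite set $Z(\mathcal K)$. Hence, for large $\ell\geq2$, some position $i$ satisfies $\sigma^{(\ell)}_i(a,b)=a$ for all $(a,b)\in Z(\mathcal K)$. The binary operation $\rho:=\sigma^{(\ell)}_i$ is full.

For $f\in\mathcal J$ of arity $n\ge2$, define
$$\hat f:=f(u^1,\dots,u^n),\qquad u^j:=\rho\big(z_j,\ \sigma^{(n-1)}(z_1,\dots,z_{j-1},z_{j+1},\dots,z_n)\big).$$
Every $u^j$ is full and $E$ is $\mathcal J$-closed, so $\hat f\in\mathcal K$.

Let $(a,b)\in Z(\mathcal K)$. Set $z_i=b$ and all other variables to $a$. Then $u^i$ takes the value $b':=\rho(b,a)$. For $j\neq i$, the value of $u^j$ is $\rho(a,b'')$ for some $b''$ with $(a,b'')\in Z(\mathcal K)$, by Lemma 2, so this value is $a$. Therefore
$$\hat f_i(a,b)=f_i(a,b').$$
This holds for all $f\in\mathcal J$ of arity at least two, and $(a,b)$ is rigid in $\mathcal K$. So $(a,b')$ is rigid in $\mathcal J$. Taking for $f$ an operation that corrects $Z(\mathcal J)$, we conclude that $\hat f$ corrects $Z(\mathcal K)$. □

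**Theorem 9.** *Let $F$ be idempotent and self-correcting. There is a ternary term $g$ such that, for every list $(a_1,b_1),\dots,(a_n,b_n)$ of pairs not corrected by $g$, some term $f(z_0,\dots,z_n)$ satisfies $f_i(a_i,b_i)\neq a_i$ for $i=1,\dots,n$.*

*Proof.* Apply Lemma 8 to the clone of terms of $F$, and let $g\in\mathcal J$ be ternary and correct $P:=P(\mathcal J)$. A pair $(a,b)\notin P$ has two properties.

1. It is sensitive in $\mathcal J$. Indeed, $Z(\mathcal J)$ is hereditary and corrected by a member of $\mathcal J$, so $Z(\mathcal J)\subseteq P$.
2. For every $p\in\mathcal J$ there are a position $k$ and a binary $v\in\mathcal J$ with $(a,p_k(a,v(a,b)))\notin P$. To see this, choose $v$ such that $(a,v(a,b))$ is not correctable. If no $k$ worked, then $g*p$ would correct this pair.

We find $f\in\mathcal J$ for every list of pairs outside $P$, by induction on the number of distinct pairs. The empty list is trivial. Otherwise write the list as a list $L$ of length $r$, followed by $M$ copies of a pair $(a,b)$ that does not occur in $L$.

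By induction there is a term $p\in\mathcal J$ for $L$ written twice. Its positions are position 0 and two blocks of length $r$. Choose $k$ and $v$ by property 2. One of the blocks avoids $k$. Substitute $z_1,\dots,z_r$ into that block, $v(z_0,y)$ into position $k$, and $z_0$ everywhere else.

This gives a term $p'(\mathbf z,y)$, where $\mathbf z=(z_0,\dots,z_r)$. It satisfies $p'_i(a_i,b_i)\ne a_i$ for $1\le i\le r$, and the label $b':=p'(a,\dots,a,b)$ satisfies $(a,b')\notin P$.

By property 1 there is $w(y_0,\dots,y_M)\in\mathcal J$ with $w_j(a,b')\ne a$ for $j=1,\dots,M$. Put
$$f:=w\big(p'(\mathbf z,z_0),\,p'(\mathbf z,y_1),\dots,p'(\mathbf z,y_M)\big).$$
If $z_i=b_i$ and all other variables equal $a_i$, then every argument of $w$ equals $p'_i(a_i,b_i)\neq a_i$, and so does $f$. If $y_j=b$ and all other variables equal $a$, then $f$ equals $w_j(a,b')\ne a$. □

## 4. PAC bounds

### 4.1. A proper learner

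We first bound the mass of regions that shrink as the sample grows. Such regions were studied in [3]. The proof below uses the forward and backward martingale method of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [19].

**Lemma 10.** *Let $R(S)\subseteq X$ be defined for finite $S\subseteq X$, with $R(S')\subseteq R(S)$ whenever $S\subseteq S'$. Suppose that every finite sequence has at most $s$ indices $i$ with $x_i\in R(\{x_j\mid j\neq i\})$. Then for $S\sim D^{2n}$, with probability at least $1-\delta$,*
$$D(R(S))\le\frac{2s+4\ln(1/\delta)}{n}.$$

*Proof.* For $n<k\le2n$, let $I_k$ indicate that $x_k\in R(\{x_1,\dots,x_{k-1}\})$, and let $r_k$ be the mass of this region. Put $I:=\sum_k I_k$ and $r:=\sum_k r_k$.

Given $x_1,\dots,x_{k-1}$, the mean of $2^{-I_k}$ is $1-r_k/2\le e^{-r_k/2}$. Hence $\mathbb E[2^{-I}e^{r/2}]\le1$.

Now condition on the multiset of $x_1,\dots,x_k$ and on $x_{k+1},\dots,x_{2n}$. This determines $I_{k+1},\dots,I_{2n}$, and by exchangeability $I_k$ has conditional mean at most $s/k\le s/n$. Applying this successively for $k=n+1,\dots,2n$ gives $\mathbb E[2^I]\le(1+s/n)^n\le e^s$.

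The Cauchy–Schwarz inequality yields $\mathbb E[e^{r/4}]\le e^{s/2}$. Since $r\ge nD(R(S))$, Markov's inequality finishes the proof. □

Let $V$ be a class closed under an idempotent ternary operation $g$. Call an example $(x,a)$ *protected* if $a\in V(x)$ and $g$ corrects $(a,b)$ for all $b\in V(x)$. Two protected examples *conflict* if no concept in $V$ satisfies both.

For $g=x\wedge y\wedge z$ on two labels there are no conflicts, and the protected examples form the hypothesis of the closure algorithm. In general the learner must choose between conflicting examples. The next lemma provides a rule for doing so.

**Lemma 11.** *There is a set $N$ of triples $(x,a,b)$, with $(x,a)$ protected and $b\in V(x)\setminus\{a\}$, such that:*

*(i) If $(x,a)$ and $(x',a')$ conflict, and $c,c'\in V$ satisfy $c(x)=a$ and $c'(x')=a'$, then $N$ contains $\tau:=(x,a,c'(x))$ or $\tau':=(x',a',c(x'))$.*

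*(ii) If all triples $(x_i,t(x_i),c_i(x_i))$ of a star in $V$ lie in $N$, then its points are shattered.*

*Proof.* Consider expressions built from $g$, variables, and concepts of $V$ used as constants. Such an expression $f$ maps tuples from $V$ into $V$, and acts at each point $x$ as an operation $f^x$ on $V(x)$. Call $f$ *admissible* if $f^x(a,\dots,a)=a$ for all protected $(x,a)$. Variables are admissible, and admissible expressions are closed under substitution. Applying $g$ to two admissible expressions and one constant, in any order, also gives an admissible expression.

A triple $(x,a,b)$ with $(x,a)$ protected and $b\in V(x)$ is *robust* if $\varphi^x(b)\ne a$ for every admissible unary $\varphi$. In that case $b\ne a$, and every such $(x,a,\varphi^x(b))$ is robust too.

A list $(x_i,a_i,b_i)_{i\le n}$ is *free* if it has an admissible *witness* $f(z_0,\dots,z_n)$, meaning that all output triples $(x_i,a_i,f^{x_i}_i(a_i,b_i))$ are robust. The empty list is free. Permutations and sublists of free lists are free, the latter by identifying variables with $z_0$.

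*Claim 1: repeating an entry preserves freeness.* Let $f(\mathbf z,y)$ be a witness in which $y$ belongs to the entry $(x,a,b)$, with output label $u$. Choose $o,c\in V$ with $o(x)=u$ and $c(x)=a$, and consider the admissible expression
$$g\big(f(\mathbf z,y),\,f(\mathbf z,y'),\,o\big).$$
The output of each other entry is the image of its old output under $z\mapsto g(z,z,o)$. The outputs for $y$ and $y'$ are $g(u,a,u)$ and $g(a,u,u)$. These are the images of $u$ under $z\mapsto g(z,c,z)$ and $z\mapsto g(c,z,z)$. All three unary expressions are admissible, so all outputs are robust.

*Claim 2: if $L$ is free and $\tau,\tau'$ are as in (i), then $L$ extended by $\tau$ or by $\tau'$ is free.* By Claim 1, the list $L$ written twice has a witness $p(z_0,\mathbf z^1,\mathbf z^2)$. Let $h\in V$ be its value when all variables in $\mathbf z^1$ equal $c'$ and all others equal $c$.

Suppose that $(x,a,h(x))$ is robust. Replace all of $\mathbf z^1$ by one new variable. This gives a witness for $L$ extended by $\tau$, in which $\mathbf z^2$ serves $L$.

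Otherwise $\varphi(h)(x)=a$ for some admissible $\varphi$. Replacing $p$ by the witness $\varphi\circ p$, we may assume $h(x)=a$. For every admissible unary $\psi$, the concept $\psi(h)$ then satisfies $(x,a)$, so it cannot satisfy $(x',a')$. Thus $(x',a',h(x'))$ is robust. Replace $z_0$ and all of $\mathbf z^2$ by one new variable, leaving $z_0$ unused. This gives a witness for $L$ extended by $\tau'$, in which $\mathbf z^1$ serves $L$. Claim 2 follows.

By Zorn's lemma there is a maximal set $N$ all of whose finite subsets are free. Its triples have $b\neq a$, since otherwise the output would be $a$. Suppose that neither $\tau$ nor $\tau'$ lies in $N$. Then there are finite $L_1,L_2\subseteq N$ such that neither $L_1\cup\{\tau\}$ nor $L_2\cup\{\tau'\}$ is free. This contradicts Claim 2 for $L_1\cup L_2$, and proves (i).

For (ii), make the substitutions of (C) in a witness for the triples of the star. All resulting functions belong to $V$. □

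**Theorem 12.** *Let $\mathcal C$ have dimension at most $d$ and be closed under an idempotent ternary operation $g$. Suppose that every star in $\mathcal C$ none of whose types is corrected by $g$ has at most $s$ points. Then there is a proper learner that, from $m=4n$ examples, achieves with probability at least $1-\delta$*
$$err_{t,D}(h)\le\frac{8(s+d+1)+32\ln(2/\delta)}{m}.$$

*Proof.* Split the sample into halves $S^1$ and $S^2$. The class $V:=V(S^1_t)$ is closed under $g$. Fix a set $N$ from Lemma 11, depending only on $V$. Let $W\subseteq V$ consist of the concepts that are also consistent with $S^2_t$. Let $G$ be the set of examples $(x,a)$, protected in $V$, such that
$$x\le\max S^2,\qquad a\in W(x),\qquad (x,a,b)\notin N\ \text{ for all }b\in W(x).$$
The learner outputs a concept $h\in V$ that satisfies all of $G$.

Such a concept exists. By Lemma 11(i), applied to concepts of $W$, no two examples in $G$ conflict. In particular $G$ contains at most one example per point, so it is finite. We now use the Baker–Pixley argument [20], by induction on the size of a subset $G'\subseteq G$. Subsets of size at most two are satisfied in $V$. If $|G'|\ge3$, omit three different examples in turn to obtain $c_1,c_2,c_3\in V$. Each example of $G'$ is protected and satisfied by at least two of these, so $g(c_1,c_2,c_3)$ satisfies $G'$.

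To bound the error, define
$$R_1(S):=\{x\mid g\text{ does not correct }(t(x),c(x))\text{ for some }c\in V(S_t)\}.$$
For fixed $V$, let $R_2(S)$ consist of the points larger than all points of $S$, together with the points $x$ such that $(x,t(x),c(x))\in N$ for some $c\in V$ consistent with $S_t$.

If $x\notin R_1(S^1)$, then $(x,t(x))$ is protected. If also $x\notin R_2(S^2)$, then $(x,t(x))\in G$, because $t\in W$. So $h$ errs only on $R_1(S^1)\cup R_2(S^2)$.

Both regions shrink as $S$ grows. For $R_1$, the indices counted in Lemma 10 form a star with center $t$ and uncorrected types, so there are at most $s$ of them. For $R_2$, at most one index belongs to a point larger than all others. The remaining indices form a star as in Lemma 11(ii), so there are at most $d+1$ in total.

Apply Lemma 10 with failure probability $\delta/2$ to $R_1(S^1)$ and, conditionally on $S^1$, to $R_2(S^2)$. The two bounds add up to the claim. □

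### 4.2. The classification

The lower bounds use the coupon collector argument of [8, 5]. Rigidity is what keeps the dimension small when we close the hard class under $F$.

**Lemma 13.** *Suppose that $F$ has an off-diagonal rigid pair. There are $d_0,\varepsilon_0,\kappa>0$, depending only on $F$, such that for $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/2$,*
$$M_{\rm cons}(F,d,\varepsilon,\delta)\ge\kappa\,\frac{d\ln(1/\varepsilon)}{\varepsilon}.$$
*If $F$ is not self-correcting, the same bound holds for $M_{\rm prop}$.*

*Proof.* Let $Z'$ be the set of off-diagonal rigid pairs, and let $K$ be the sum of their maximal sensitivities. Put $n:=\lfloor 1/(2q^2\varepsilon)\rfloor$, and choose $\varepsilon_0$ so that $n-1\ge48^2$.

*The class.* A *block* is the disjoint union of $Y$ and the *rows* $\{i\}\times Z'$ for $i=1,\dots,n$. On a block, define $o(y):=y$ for $y\in Y$ and $o(i,(a,b)):=a$. Let $h_i$ agree with $o$ outside row $i$, and set $h_i(i,(a,b)):=b$. Let $\mathcal B$ be the $F$-closed class generated by $h_1,\dots,h_n$.

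Its member $f(h_1,\dots,h_n)$ takes the value $\varphi(y):=f(y,\dots,y)$ at $y$, and the value $f_i(a,b)$ at $(i,(a,b))$. This has two consequences.

1. If $F$ is not self-correcting, then $o\notin\mathcal B$.
2. Each member of $\mathcal B$ differs from some $\varphi\circ o$ in at most $K$ points. So $\mathcal B$ has at most $q^q(qr+1)^K$ restrictions to any $r$ points, and its dimension is bounded by some $d_0\geq 1$ independent of $n$.

Let $\mathcal C$ be the product of $k:=\lfloor d/d_0\rfloor$ copies of $\mathcal B$ on disjoint blocks. It is $F$-closed and has dimension at most $d$.

*The target and distribution.* In each block $l$ choose a row $j_l$ uniformly and independently. The target is $h_{j_l}$ on block $l$, and $D$ is uniform on all points outside the chosen rows. On this support the target agrees with $o$. Each support point has mass greater than $1/(knq^2)$, and each row in the support has the same mass $\pi\le1/(k(n-1))$.

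Let $m\le k(n-1)\ln(n-1)/4$, and let $U_l$ count the rows other than $j_l$ in block $l$ that the sample misses. Its mean is
$$\mu=(n-1)(1-\pi)^m\ge(n-1)e^{-2\pi m}\ge\sqrt{n-1}\ge48.$$
Since $(1-2\pi)^m\le(1-\pi)^{2m}$, its variance is at most $\mu$. Chebyshev's inequality gives $\Pr(U_l<\mu/2)\le4/\mu$.

*Proper learners.* Suppose that $o\notin\mathcal B$. The hypothesis must differ from $o$ in block $l$. The first point where it does so is an error in the support of $D$, unless it lies in row $j_l$. Given the labeled sample and the learner's random bits, $j_l$ is uniform on the $U_l+1$ missed rows. So the block is free of errors with probability at most $4/\mu+2/\mu\le1/8$.

*Consistent hypotheses.* On each block with $U_l\geq1$, take $h_i$ for a missed row $i\ne j_l$. Elsewhere take the target. This concept is consistent, and again each block is free of errors with probability at most $1/8$.

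In both cases Markov's inequality shows that, with probability at least $3/4$, more than half of the blocks contain an error. The total error then exceeds $1/(2nq^2)\geq\varepsilon$. By averaging, this also holds for some fixed choice of rows. So more than $k(n-1)\ln(n-1)/4$ examples are necessary. □

Combining the upper and lower bounds gives the main result.

**Theorem 14.** *Let $F$ be any set of operations on a finite label set. In (a) and (b), $d$ is sufficiently large and $\varepsilon,\delta$ are sufficiently small. These thresholds and the implied constants depend only on $F$.*

*(a) If $F$ is self-correcting, then*
$$M_{\rm prop}(F,d,\varepsilon,\delta)=\Theta\left(\frac{d+\log(1/\delta)}{\varepsilon}\right).$$
*Otherwise*
$$M_{\rm prop}(F,d,\varepsilon,\delta)=\Theta\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).$$

*(b) $M_{\rm cons}(F,d,\varepsilon,\delta)$ has the first of these orders if all rigid pairs are diagonal, and the second otherwise.*

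*(c) If $F$ is idempotent and self-correcting, then every $F$-closed class of dimension $d$ has a proper learner that, from $m=4n$ examples, achieves with probability at least $1-\delta$*
$$err_{t,D}(h)\le\frac{16d+8+32\ln(2/\delta)}{m}.$$
*For each such class with $d\ge2$, this matches the lower bound (A) for all learners up to an absolute constant.*

*Proof.* The class $Y^{\{1,\dots,d\}}$ is $F$-closed. By (A) and (B), both quantities therefore lie between the two displayed orders. Lemma 13 supplies the remaining lower bounds. It applies in (a) because a set $F$ with only diagonal rigid pairs is self-correcting.

Now let $\mathcal C$ be $F$-closed of dimension at most $d$. By (C), a star in $\mathcal C$ has at most $d$ points of any one sensitive type. So a star with only sensitive types has at most $q^2d$ points.

For (a), Lemma 7 gives an idempotent ternary term $g$ that corrects all rigid pairs. Apply Theorem 12 with $s=q^2d$.

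For (b), if all rigid pairs are diagonal, then every star has at most $q^2d$ points. Apply Lemma 10 to $R(S):=DIS(V(S_t))$, which contains the errors of every consistent hypothesis.

For (c), take $g$ from Theorem 9. By (C), the points of every star with uncorrected types are shattered. Apply Theorem 12 with $s=d$. □

For a fixed label set there is also a much simpler optimal learner.

**Corollary 15.** *Let $F$ be self-correcting, let the idempotent ternary term $g$ correct $Z(F)$, and let $\mathcal C$ be $F$-closed of dimension $d\geq1$. Run a fixed deterministic consistent proper learner on three independent samples of size $2n$, obtaining $h_1,h_2,h_3$. With probability at least $1-\delta$, the concept $g(h_1,h_2,h_3)\in\mathcal C$ has error $O((q^2d+\log(1/\delta))/n)$.*

*Proof.* An error at $x$ requires either that at least two of the $h_i$ err there, or that $x$ lies in the region $R_1$ of one of the three samples. Lemma 10 bounds the latter regions, with $s=q^2d$.

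Rawal and Zhivotovskiy [21, Theorem 2.1] proved the following for binary classes of VC-dimension $d'\ge 1$. The majority vote of three independent runs of a deterministic consistent learner, on $m/3$ examples each, has error at most $10^7(d'+\log(1/\delta))/m$ with probability at least $1-\delta$. Apply this to the class of error sets from (B), with the empty set as target. It bounds the mass of the points where at least two of the $h_i$ err. □

## 5. Conclusions and final remarks

A closure property removes the factor $\log(1/\varepsilon)$ from proper learning exactly when its operations correct the errors that they cannot amplify. The dimension controls the errors that can be amplified, and one ternary operation handles the rest. Intersection amplifies false negatives and corrects false positives.

Theorem 12 does not use the finiteness of $Y$. The bound in Theorem 14(c) therefore also holds for countably many labels under a semilattice, Mal'tsev or majority operation. In the first two cases, (C) gives $s\le d$, using $g=x\wedge y\wedge z$ with $f=z_0\wedge\dots\wedge z_n$, or the terms of Example 3(b). A majority operation corrects every pair, so $s=0$.

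Our lower bounds concern the worst $F$-closed class, which may depend on $d$ and $\varepsilon$. We do not know whether self-correction can be decided from the tables of a finite set of operations. By Lemma 7, it would suffice to decide which pairs are rigid.
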